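\documentclass[11pt]{article}
\usepackage[a4paper,width=150mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ob}{\bar{\omega}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\textbf{The Number of Positive Eigenfunctions in Asymptotically Constant Factor Models: A Sharp Logarithmic Threshold}}

\vspace{0.8cm}
\textbf{Abstract}
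\end{center}
In stochastic factor models with eigenvalue equality (EVE) correlations, Widder's theorem expresses forward performance processes of separable power factor form through mixtures of positive eigenfunctions of an elliptic operator $\LL$. Finitely many Laplace inversions can recover every such mixture only if the positive eigenfunctions of each eigenvalue span a finite-dimensional space. We ask whether this can happen on $\rr^k$, $k\ge2$, when $\LL$ is uniformly elliptic and its uniformly H\"older coefficients differ from those of the Laplacian by at most $\omega(|y|)$, with $\omega$ positive, continuous and non-increasing. The answer is decided by $\int^\infty\sqrt{\omega(r)}\dd r/r$. If the integral converges, then above the critical eigenvalue every extreme positive eigenfunction is a plane wave to leading exponential order, and all directions occur. If it diverges, then for each $d\ge1$ there is a smooth potential with $|P(y)|\le\omega(|y|)$ such that $\Delta+P$ has exactly $d$ extreme positive eigenfunctions at every eigenvalue above the critical one. Thus a potential of size $(\log|y|)^{-2}$ can collapse the Martin boundary from a sphere to a point, and one of size $(\log|y|)^{-2-\epsilon}$ cannot. The case $d=1$ gives multi-factor markets in which one Laplace inversion suffices.

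%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%

This paper is concerned with the amount of information needed to identify a forward performance process (FPP) in a market with several stochastic factors. FPPs, which go back to \cite{MZ07} and \cite{HH07}, are random utility functions whose optimal portfolios do not depend on the investment horizon. Avanesyan, Shkolnikov and Sircar \cite{ASS18} showed that, under their eigenvalue equality (EVE) condition on the stock-factor correlations, the local FPPs of separable power factor form correspond to the positive solutions of a linear equation $\partial_tu+\LL u=0$ for $t\ge0$. By the generalized Widder's theorem of Nadtochiy and Tehranchi \cite{NT15}, such a solution is a mixture of functions $e^{-\zeta t}\psi(y)$ with $\psi>0$ and $\LL\psi=\zeta\psi$.

\medskip

The method proposed in \cite[Section 2.4]{ASS18} for finding the mixture is to invert the Laplace transform $t\mapsto u(t,y)$, once for each factor value $y$. Its cost is governed by the dimension $N(\zeta)$ of the space spanned by the positive eigenfunctions with eigenvalue $\zeta$. With one factor, $N(\zeta)\le2$ and two inversions are enough. With several factors on a bounded Lipschitz domain, $N(\zeta)=\infty$ above the critical eigenvalue $\zeta_c$. For several factors on the whole space, \cite[Proposition 2.23]{ASS18} gives a sufficient condition for $N(\zeta)=1$ when the potential is bounded and radial near infinity. We show in Proposition \ref{prop:radial} that such potentials in fact have $N(\zeta)=\infty$ for all $\zeta>\zeta_c$. This leads to our question:

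\begin{quote}
\emph{Can finitely many Laplace inversions ever suffice in a model with $k\ge2$ factors and bounded, non-degenerate coefficients? If so, how close can the model be to one with constant coefficients?}
\end{quote}

For the Laplacian and $\zeta>0$, the extreme positive eigenfunctions are the plane waves $\exp(\sqrt\zeta\,e\cdot y)$, $|e|=1$, so the Martin boundary is a sphere. It is stable under small and semismall perturbations, see \cite{Mur97} and \cite[Section 3]{Pch07}. In terms of a non-increasing bound $\omega(|y|)$ on the perturbation, the closest general result is Ancona's comparison theorem for Green's functions \cite{Anc97}, which requires $\int^\infty\omega(r)\dd r<\infty$. Radial potentials are treated in \cite{Nak74} and \cite{Mur86}. Uniqueness of the positive solution, known as the Picard principle, can be deduced from the presence of shells on which the potential is suitably small or nearly radial \cite{HN12}. For a single equation at an isolated singularity, with no restriction on the size of the potential, every finite dimension occurs \cite{NaT84}. We are not aware of an earlier example in which a potential tending to zero makes $N(\zeta)$ finite for even one $\zeta>\zeta_c$ in dimension $k\ge2$.

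\medskip

We show that such potentials exist and find exactly how fast they can decay. Our first main result (Theorem \ref{thm:conv}) applies to uniformly elliptic operators whose uniformly H\"older coefficients approach those of $\Delta$ at a non-increasing rate $\omega$ with $\int^\infty\sqrt{\omega(r)}\dd r/r<\infty$. For $\zeta>\zeta_c$, each extreme eigenfunction then has an asymptotic direction and all directions occur. Our second main result (Theorem \ref{thm:div}) says that, if this integral diverges, then any integer $d\ge1$ is the value of $N(\zeta)$ for some smooth potential bounded by $\omega(|y|)$. The same potential works for all $\zeta>\zeta_c$, which is what the application to FPPs requires.

\medskip

The square root has a simple origin. Tilting a path of length $R$ by an angle $\phi$ lengthens it by about $\phi^2R$, while the potential changes its cost by about $\omega(R)R$. Hence the potential can turn a path by about $\sqrt{\omega(R)}$ in each dyadic annulus. In Theorem \ref{thm:conv} these angles are summable. Summing angular deviations over scales is an idea known from Newman's work on directions of geodesics in first-passage percolation \cite{New95}, and our barriers follow the eikonal viewpoint of Agmon \cite{Agm82}. For Theorem \ref{thm:div} we combine two kinds of annuli. \emph{Guides} contain thin tilted channels that steer every positive solution towards $d$ prescribed directions. \emph{Filters} use a spectral gap to leave only one solution per direction.

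\medskip

Section \ref{sec:main} contains the statements. Theorems \ref{thm:conv} and \ref{thm:div} are proved in Sections \ref{sec:conv} and \ref{sec:div}. Section \ref{sec:cons} treats the consequences for FPPs, as well as generic and radial potentials.

%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%

\subsection{Model}

Throughout, $k\ge2$. We use the market of \cite[Section 2]{ASS18} with $n$ stocks and a factor process $Y$ in $\rr^k$:
\begin{equation}
\frac{\mathrm{d}S^i_t}{S^i_t}=\mu_i(Y_t)\dd t+\sum_j\sigma_{ji}(Y_t)\dd W^j_t,\qquad
\mathrm{d}Y_t=\alpha(Y_t)\dd t+\kappa(Y_t)^T\dd B_t .
\end{equation}
Here $W$ and $B$ are standard Brownian motions with correlation matrix $\rho$. The functions $\mu,\sigma$ are continuous, the equation for $Y$ has a unique weak solution, and the columns of $\rho$ lie in the range of each $\sigma(y)$. The Sharpe ratio is $\lambda=(\sigma^T)^{-1}\mu$, with the Moore-Penrose inverse. The model is \emph{EVE} if $\rho^T\rho=pI$ for some $p\in[0,1]$.

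Fix $\gamma\in(0,\infty)\setminus\{1\}$ and put $\Gamma=\frac{1-\gamma}{\gamma}$, $q=\frac1{1+\Gamma p}$. A \emph{separable power factor form local FPP} is a random field
\begin{equation}\label{eq:FPP}
U_t(x)=\gamma^\gamma\frac{x^{1-\gamma}}{1-\gamma}\,u(t,Y_t)^q,\qquad 0<u\in C^{1,2},
\end{equation}
which is a local supermartingale along every admissible wealth process and a local martingale along one of them. In an EVE model this amounts to $\partial_tu+\LL u=0$ on $[0,\infty)\times\rr^k$, where
\begin{equation}\label{eq:L}
\LL=\frac12\sum_{i,j=1}^ka_{ij}(y)\,\partial_{y_iy_j}+b(y)\cdot\nabla+P(y)
\end{equation}
with $a=\kappa^T\kappa$, $b=\alpha+\Gamma\kappa^T\rho^T\lambda$ and $P=\frac{\Gamma}{2q}|\lambda|^2$. The optimal portfolios are characterized by $\sigma\pi^*=\gamma^{-1}(\lambda+q\rho\kappa\nabla_y\log u)$. See \cite[Section 3]{ASS18} for these facts.

\begin{assumption}\label{ass}
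The operator \eqref{eq:L} is uniformly elliptic on $\rr^k$, and its coefficients are bounded and uniformly H\"older continuous.
\end{assumption}

We set
\[
C_{\LL-\zeta}=\{\psi\in C^2(\rr^k):\ \psi>0,\ \psi(0)=1,\ \LL\psi=\zeta\psi\},\qquad N(\zeta)=\dim\operatorname{span}C_{\LL-\zeta}.
\]
The convex set $C_{\LL-\zeta}$ is compact for locally uniform convergence. It is non-empty exactly when $\zeta\ge\zeta_c$, for a number $\zeta_c$ called the critical eigenvalue \cite[Section 4.3]{Pin95}. By Martin's theorem, each of its elements is the barycenter of a unique probability measure on the extreme points (see \cite[Section 2]{Pch07}). Hence $N(\zeta)$, finite or not, also counts the extreme points. Finally, \cite[Theorem 3.12]{NT15} states that under Assumption \ref{ass} every positive solution of $\partial_tu+\LL u=0$ on $[0,\infty)\times\rr^k$ satisfies
\begin{equation}\label{eq:Widder}
u(t,y)=\int_{[\zeta_c,\infty)}e^{-\zeta t}\,\Psi(\zeta,y)\,\nu(\mathrm{d}\zeta),\qquad t>0,
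\end{equation}
with a finite positive Borel measure $\nu$ and $\Psi(\zeta,\cdot)\in C_{\LL-\zeta}$.

\subsection{The threshold}

\begin{definition}
A \emph{rate} is a continuous non-increasing function $\omega:[0,\infty)\to(0,\infty)$. We write
\[
\mathcal I(\omega)=\int_1^\infty\sqrt{\omega(r)}\,\frac{\mathrm{d}r}{r}.
\]
\end{definition}

\begin{theorem}\label{thm:conv}
Let $\omega$ be a rate with $\mathcal I(\omega)<\infty$. Suppose that $\LL$ satisfies Assumption \ref{ass} and
\begin{equation}\label{eq:close}
\big|\tfrac12a(y)-I\big|+|b(y)|+|P(y)|\le\omega(|y|),\qquad y\in\rr^k .
\end{equation}
Then $\zeta_c\ge0$, and the following hold for every $\zeta>\zeta_c$.
\begin{enumerate}[(i)]
\item For each extreme point $\psi$ of $C_{\LL-\zeta}$ there is a unit vector $e$ such that
\begin{equation}\label{eq:direction}
\log\psi(y)=\sqrt\zeta\,e\cdot y+o(|y|)\quad\text{as }|y|\to\infty .
\end{equation}
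\item For each unit vector $e$ there is an extreme point of $C_{\LL-\zeta}$ satisfying \eqref{eq:direction}.
\end{enumerate}
In particular, $N(\zeta)=\infty$.
\end{theorem}

\begin{theorem}\label{thm:div}
Let $\omega$ be a rate with $\mathcal I(\omega)=\infty$, and let $d\ge1$ be an integer. There is a potential $P\in C^\infty(\rr^k)$, tending to zero at infinity with all its derivatives, such that $-\omega(|y|)\le P(y)\le0$ and the operator $\LL=\Delta+P$ satisfies
\[
\zeta_c=0,\qquad N(0)=1,\qquad N(\zeta)=d\quad\text{for all }\zeta>0 .
\]
\end{theorem}

\begin{remark}
For $\omega(r)=c\,(\log(2+r))^{-s}$ with any $c>0$, Theorem \ref{thm:conv} applies if $s>2$ and Theorem \ref{thm:div} applies if $0\le s\le2$. Taking $\Delta$ as the limit in \eqref{eq:close} is only a normalization. Any elliptic operator with constant coefficients becomes $\Delta$ after a linear change of variables, conjugation by an exponential and a shift of $\zeta$, and these operations do not affect the finiteness of $\mathcal I(\omega)$. We do not claim that the extreme point in Theorem \ref{thm:conv}(ii) is unique.
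\end{remark}

\subsection{Recovering an FPP by Laplace inversions}

\begin{corollary}\label{cor:FPP}
\begin{enumerate}[(i)]
\item Consider an EVE model whose operator satisfies the hypotheses of Theorem \ref{thm:conv}. For every finite set $Z\subset\rr^k$ there are two distinct local FPPs of the form \eqref{eq:FPP} whose utility functions and optimal portfolios agree whenever $Y_t\in Z$.
\item Let $\omega$ be a rate with $\mathcal I(\omega)=\infty$, and let $\gamma\in(0,\infty)\setminus\{1\}$, $p\in[0,1]$, $\lambda_0>0$. There is an EVE model with parameter $p$, a $k$-dimensional Brownian factor and a smooth Sharpe ratio with $\big||\lambda(y)|-\lambda_0\big|\le\omega(|y|)$, in which each $C_{\LL-\zeta}$, $\zeta\ge\zeta_c$, has a single element. In this model, every local FPP of the form \eqref{eq:FPP} is determined by $u(\cdot,y_0)$ on any non-trivial time interval, for any one $y_0\in\rr^k$.
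\end{enumerate}
\end{corollary}

The potentials of Theorem \ref{thm:div} are built by hand, but the behavior for $d=1$ is typical in the sense of Baire category. Let $\mathcal P_\omega$ be the set of $1$-Lipschitz functions with $-\omega(|y|)\le P(y)\le0$. It is compact and metrizable for locally uniform convergence.

\begin{proposition}\label{prop:generic}
Let $\omega$ be a rate. The set of $P\in\mathcal P_\omega$ for which $\Delta+P$ has $N(\zeta)=1$ for all $\zeta\ge0$ is empty if $\mathcal I(\omega)<\infty$, and is a dense $G_\delta$ if $\mathcal I(\omega)=\infty$.
\end{proposition}

On the other hand, radial symmetry rules out a collapse, whatever the decay.

\begin{proposition}\label{prop:radial}
Let $P$ be bounded and locally H\"older continuous on $\rr^k$, and radial outside a ball. Then $\Delta+P$ has $N(\zeta)=\infty$ for all $\zeta>\zeta_c$.
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%
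\section{Proof of Theorem \ref{thm:conv}}\label{sec:conv}
%%%%%%%%%%%%%%%%%%%%%%

The market plays no role in Sections \ref{sec:conv} and \ref{sec:div}, and we reuse its Greek letters. For a fixed $\zeta$, a \emph{solution} satisfies $\LL\psi=\zeta\psi$, and a \emph{supersolution} satisfies $\LL\psi\le\zeta\psi$. We write $B_R$ for the open ball of radius $R$ about $0$, $\Sigma$ for the unit sphere, and
\[
m=\sqrt\zeta,\qquad M(r)=\max_{|y|=r}\log\psi(y).
\]
Positive constants $C,c$ may depend on $\LL$, $\omega$ and $\zeta$. By Harnack's inequality and the Schauder estimates,
\begin{equation}\label{eq:crude}
|\nabla\log\psi(y)|\le C\quad\text{if $\psi$ is a positive solution on the unit ball about $y$,}
\end{equation}
and positive solutions on expanding balls with $\psi(0)=1$ form a precompact family in $C^2_{\mathrm{loc}}$.

If the coefficients of $\LL$ tend to those of $\Delta$, then $\zeta_c\ge0$. Indeed, for $\psi\in C_{\LL-\zeta}$ the functions $\psi(z+\cdot)/\psi(z)$ converge, along a sequence $|z|\to\infty$, to a positive solution of $\Delta\psi=\zeta\psi$ on $\rr^k$, and this forces $\zeta\ge0$.

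\subsection{A Harnack inequality along curves}

The following refinement of \eqref{eq:crude} is used in both main proofs.

\begin{lemma}\label{lem:Harnack}
Let $\LL$ satisfy Assumption \ref{ass}, and let $\zeta>0$, $w\ge16$, $0\le\epsilon\le\frac12$, $0\le\mu\le m+2$. Suppose that on the closed $w$-neighborhood of a curve of length $\ell$ from $y$ to $z$ the function $\psi$ is a positive solution, $|\frac12a-I|+|b|\le\epsilon$, and $0\le\zeta-P\le\mu^2$. Then
\[
|\log\psi(y)-\log\psi(z)|\le(\mu+C\epsilon+Cw^{-1/2})\,\ell+Cw^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $x$ lie on the curve, let $\varrho$ be the distance to $x$, and put $\nu=(\mu+\epsilon+2kw^{-1/2})/(1-\epsilon)$. For $\sqrt w\le\varrho\le w$,
\[
e^{\nu\varrho}(\LL-\zeta)e^{-\nu\varrho}\ge(1-\epsilon)\nu^2-2k\nu w^{-1/2}-\epsilon\nu-\mu^2=\nu\mu-\mu^2\ge0 .
\]
Since $\zeta-P\ge0$, the function $f=e^{-\nu\varrho}-e^{-\nu w}\le1$ is a subsolution there. By \eqref{eq:crude}, $\psi\ge e^{-C\sqrt w}\psi(x)$ for $\varrho\le\sqrt w$. The maximum principle gives $\psi\ge e^{-C\sqrt w}\psi(x)f$ for $\varrho\le w$. For $\varrho\le w/2$ we have $f\ge\frac12e^{-\nu\varrho}$, so
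\[
\log\psi(x)-\log\psi(x')\le\nu|x-x'|+C\sqrt w\quad\text{if }|x-x'|\le w/2 .
\]
Now cut the curve into at most $1+2\ell/w$ arcs of length at most $w/2$.
\end{proof}

\subsection{Comparison with plane waves}

For the rest of this section we assume the hypotheses of Theorem \ref{thm:conv} and fix $\zeta>\zeta_c\ge0$. We regularize the rate by
\[
\ob(r)=r^{-1/4}+\int_0^1t^{-3/4}\omega(rt)\dd t,\qquad\Omega(r)=\int_0^r\ob(s)\dd s .
\]
The function $\ob\ge\omega$ is non-increasing and $C^1$, and $r^{1/4}\ob(r)=1+\int_0^rs^{-3/4}\omega(s)\dd s$ is non-decreasing. Consequently
\[
|r\ob'(r)|\le\ob(r),\qquad r^{3/4}\le r\ob(r)\le\Omega(r)\le\tfrac43r\ob(r),\qquad\Omega(2r)\le2\Omega(r).
\]
Moreover, $\sqrt{\ob(2^j)}\le C2^{-j/8}\big(1+\sum_{0\le i\le j}2^{i/8}\sqrt{\omega(2^i)}\big)$, so that
\begin{equation}\label{eq:summable}
\sum_{j\ge0}\sqrt{\ob(2^j)}<\infty .
\end{equation}
In particular, $\Omega(r)=o(r)$. Applying Lemma \ref{lem:Harnack} with $w=2^{i/2}$ to radial segments between the radii $2^i$ and $2^{i+1}$, and \eqref{eq:crude} for small $i$, we obtain
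\begin{equation}\label{eq:growth}
M(2^j)\le m2^j+C\Omega(2^j)\quad\text{for positive solutions on $B_{2^{j+1}}$ with $\psi(0)=1$.}
\end{equation}

For a non-empty set $\Xi\subset\Sigma$ let $h_\Xi(y)=\sup_{\xi\in\Xi}\xi\cdot y$.

\begin{lemma}\label{lem:plane}
Let $R\ge1$, and let $\psi\in C(\overline{B_R})$ be a solution in $B_R$ with $\psi\le\exp(mh_\Xi)$ on $\partial B_R$. Then $\psi\le\exp(mh_\Xi+C\Omega(R))$ in $B_R$.
\end{lemma}

\begin{proof}
For a constant $K$, take $C^2$ functions $\rho_\pm$ which vanish on $[0,1]$ and equal $r\pm K\Omega(r)$ for $r\ge2$. With $r=|y|$ and $\xi\in\Sigma$, put
\[
F^\pm_\xi(y)=m\rho_\pm(r)\,\frac{\xi\cdot y}{r}.
\]
Then $|\nabla F_\xi^\pm|^2/m^2$ is a convex combination of $(\rho_\pm')^2$ and $(\rho_\pm/r)^2$. Where $r\ge2$ and $K\ob(r)\le\frac12$, we thus have
\[
|\nabla F^-_\xi|\le m(1-K\ob),\qquad m(1+K\ob)\le|\nabla F^+_\xi|\le2m,\qquad|D^2F^\pm_\xi|\le C/r,
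\]
with $C$ independent of $K$ and $\xi$. The bounds for $F_\xi^-$ also hold for $-m\rho_-(r)$. For each of these functions $F$, \eqref{eq:close} gives
\[
e^{-F}(\LL-\zeta)e^F=|\nabla F|^2-m^2+O(\ob),
\]
uniformly in $K$ and $\xi$. We can therefore fix $K$ and then $r_0$ such that, for $r\ge r_0$, we have $\zeta-P>0$, the function $\exp F^+_\xi$ is a subsolution, and $\exp F^-_\xi$ and $e^{-m\rho_-}$ are strict supersolutions.

To cross $B_{r_0}$ we use some $\varphi\in C_{\LL-\zeta_c}$, which is a strict supersolution because $\zeta>\zeta_c$. Choose $C_1$ so that $\exp F^-_\xi+C_1\varphi$ is a strict supersolution on $\rr^k$ for all $\xi$. Then choose $C_2$ with $C_1\varphi<C_2e^{-m\rho_-}$ on $\overline{B_{r_0}}$, and set
\[
E_\xi=\exp F^-_\xi+\min\big(C_1\varphi,\ C_2e^{-m\rho_-}\big).
\]
At every point, $E_\xi$ is touched from above by a $C^2$ function that is a strict supersolution at that point. The same holds for any finite positive combination $E$ of these functions. Hence $\psi/E$ has no positive interior maximum. Also, $|\log E_\xi(y)-m\xi\cdot y|\le C\Omega(R)$ on $\overline{B_R}$.

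Let $\Xi'\subset\Xi$ be a $\frac1R$-net with at most $CR^{k-1}$ points. Then $\psi\le e^{C\Omega(R)}\sum_{\xi\in\Xi'}E_\xi$ on $\partial B_R$, and therefore in $B_R$. The claim follows since $\log R\le C\Omega(R)$.
\end{proof}

The error $\Omega(R)$ in Lemma \ref{lem:plane} grows with $R$. The next lemma trades it for a summable enlargement of $\Xi$. Fix $e\in\Sigma$, let $\theta(y)$ be the angle between $y$ and $e$, and let
\[
h_\alpha(y)=|y|\cos\big((\theta(y)-\alpha)_+\big),\qquad\alpha\ge0 .
\]
This is $h_\Xi$ for the cap $\Xi$ of angular radius $\alpha$ about $e$. Note that $h_\alpha(y)\le e\cdot y+\alpha|y|$.

\begin{lemma}\label{lem:cap}
Let $C_0>0$, and let $\psi\in C(\overline{B_{2^n}})$ be a non-negative solution in $B_{2^n}$ with
\begin{align}
\log\psi&\le m2^j+C_0\Omega(2^j)\quad\text{on }\partial B_{2^j},\quad0\le j<n,\label{eq:cap1}\\
\log\psi&\le mh_\alpha+C_0\Omega(2^n)\quad\text{on }\partial B_{2^n}.\label{eq:cap2}
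\end{align}
Then, for $0\le j\le n$,
\[
\log\psi(y)\le m\,e\cdot y+m(\alpha+\beta_j)|y|+C\Omega(2^j)\quad\text{in }B_{2^j},\qquad\beta_j:=C\sum_{i\ge j}\sqrt{\ob(2^i)},
\]
where $C$ depends on $C_0$ but not on $n$, $\alpha$ or $e$.
\end{lemma}

\begin{proof}
Let $R=2^j$, $j<n$, and suppose that $\log\psi\le mh_{\alpha'}+C_0\Omega(2R)$ on $\partial B_{2R}$. Lemma \ref{lem:plane} yields $\log\psi\le mh_{\alpha'}+C'\Omega(R)$ on $\partial B_R$. Define $\beta>0$ by $2mR\beta^2/\pi^2=C'\Omega(R)$, so that $\beta\le C\sqrt{\ob(R)}$. We claim that
\[
\log\psi\le mh_{\alpha'+\beta}+C_0\Omega(R)\quad\text{on }\partial B_R .
\]
Where $\theta\le\alpha'+\beta$, this is \eqref{eq:cap1}. Elsewhere $t=\theta-\alpha'-\beta$ lies in $(0,\pi-\beta]$, and the claim follows from
\[
\cos t-\cos(t+\beta)\ge1-\cos\beta\ge2\beta^2/\pi^2 .
\]
Descending from \eqref{eq:cap2}, we get $\log\psi\le mh_{\alpha+\beta_j}+C_0\Omega(2^j)$ on $\partial B_{2^j}$. One more application of Lemma \ref{lem:plane} finishes the proof.
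\end{proof}

\subsection{Directions of the extreme eigenfunctions}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Since there is a positive solution on $\rr^k$, the Dirichlet problem in a ball is uniquely solvable and obeys the comparison principle.

\medskip

\noindent\textit{(i).} Let $\psi$ be extreme. Then every solution on $\rr^k$ lying between $0$ and $\psi$ is a multiple of $\psi$. Fix $\alpha>0$ and a finite continuous partition of unity $(\chi_i)$ on $\Sigma$, with $\chi_i$ supported in the cap of radius $\alpha$ about some $e_i$. Let $\psi_{i,n}$ be the solution in $B_{2^n}$ with boundary values $\chi_i(y/|y|)\psi(y)$. Then $\psi_{i,n}\ge0$ and $\sum_i\psi_{i,n}=\psi$. Along a subsequence, $\psi_{i,n}\to c_i\psi$ for all $i$, and some $c_i$ is positive.

By \eqref{eq:growth} for $\psi$, the function $\psi_{i,n}$ satisfies \eqref{eq:cap1} and \eqref{eq:cap2} with $e=e_i$. Lemma \ref{lem:cap} and \eqref{eq:summable} give $\log\psi(y)\le m\,e_i\cdot y+m\alpha|y|+o(|y|)$ for an index with $c_i>0$. Letting $\alpha\to0$ along a sequence for which these vectors $e_i$ converge to some $e$, we obtain
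\begin{equation}\label{eq:upper}
\log\psi(y)\le m\,e\cdot y+o(|y|).
\end{equation}

For the lower bound, Lemma \ref{lem:plane} with $\Xi=\Sigma$ and $\psi(0)=1$ gives $M(R)\ge mR-o(R)$. By \eqref{eq:upper}, the maximum is attained within distance $o(R)$ of $Re$. Hence $\log\psi(Re)\ge mR-o(R)$ by \eqref{eq:crude}. Using \eqref{eq:crude} inside $B_{2\sqrt R}$ and Lemma \ref{lem:Harnack} with $w=\sqrt R$ outside, we get, uniformly in $y\in B_R$,
\[
\log\psi(y)\ge m\big(R-|y-Re|\big)-o(R)\ge m\,e\cdot y-\frac{m|y|^2}{2R}-o(R).
\]
Take $R=L|y|$, let $|y|\to\infty$, and then let $L\to\infty$. This proves \eqref{eq:direction}.

\medskip

\noindent\textit{(ii).} Let $R=2^n$, and let $\psi_n$ be the solution in $B_R$ with boundary values $\exp(m\,e\cdot y)$. In the notation of the proof of Lemma \ref{lem:plane}, the function $\exp F^+_e-\exp(m\rho_+(r_0))$ is a subsolution outside $B_{r_0}$. It is non-positive on $\partial B_{r_0}$ and at most $e^{C\Omega(R)}\psi_n$ on $\partial B_R$. Comparing at the point $(r_0+1)e$ and using \eqref{eq:crude}, we find $\psi_n(0)\ge e^{-C\Omega(R)}$.

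Thus $\psi_n/\psi_n(0)$ satisfies \eqref{eq:cap2} with $\alpha=0$, and it satisfies \eqref{eq:cap1} by \eqref{eq:growth}, with $C_0$ independent of $n$. By Lemma \ref{lem:cap}, a subsequential limit $\psi\in C_{\LL-\zeta}$ obeys \eqref{eq:upper}. Write $\psi=\int\varphi\,\Pi(\mathrm{d}\varphi)$ with a probability measure $\Pi$ on the extreme points, and let $e(\varphi)$ be the direction from (i). Dominated convergence, justified by \eqref{eq:crude}, and Jensen's inequality give
\[
-m\int e(\varphi)\cdot e\ \Pi(\mathrm{d}\varphi)=\lim_{r\to\infty}\int\frac{\log\varphi(-re)}{r}\,\Pi(\mathrm{d}\varphi)\le\limsup_{r\to\infty}\frac{\log\psi(-re)}{r}\le-m .
\]
Hence $e(\varphi)=e$ for $\Pi$-almost every $\varphi$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:div}}\label{sec:div}
%%%%%%%%%%%%%%%%%%%%%%

\subsection{Construction of the potential}\label{sec:construction}

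Nothing in this subsection depends on $\zeta$. Fix distinct $e_1,\dots,e_d\in\Sigma$. Let $\theta_i(y)$ be the angle between $y$ and $e_i$, and let $\theta=\min_i\theta_i$. Fix $\theta_*>0$ such that $\theta=\theta_i$ on $\{\theta_i\le\theta_*\}$ for each $i$. The gradients of $\theta$ and $\theta_i$ are orthogonal to $y$ and have length at most $1/|y|$ almost everywhere.

Choose a non-increasing sequence $\omega_j\to0$ with
\[
0<\omega_j\le\min\big(1,\tfrac13\omega(2^{j+2})\big),\qquad\sum_j\sqrt{\omega_j}=\infty .
\]
If $\omega$ tends to zero we can take the upper bound itself, and otherwise $\omega_j=c/(j+1)$. The divergence of the series implies
\begin{equation}\label{eq:limsup}
\limsup_{j\to\infty}2^{j/4}\omega_j=\infty .
\end{equation}

\noindent\textbf{Stages.} We group the annuli $A_j=\{2^j\le|y|\le2^{j+1}\}$ into stages $J_l\le j<J_{l+1}$, $l\ge1$. Each index $j\ge J_1$ receives a type (filter, guide or empty) and a number $\eps_j$. Put $\tau=2^{-1/4}$ and $\delta_l=2^{-l}$. By \eqref{eq:limsup}, we can take $J_1$ as large as we like with $\omega_{J_1}\le\frac14$ and $\delta_1^2\omega_{J_1}\ge2^{-J_1/4}$. Given $J_l$, we proceed as follows.
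\begin{enumerate}[(1)]
\item The index $J_l$ is a \emph{filter}, and $\eps_{J_l}=\delta_l^2\omega_{J_l}$.
\item For $j=J_l+1,J_l+2,\dots$ put $\eps_j=\max(\delta_l^2\omega_j,\tau\eps_{j-1})$. Call $j$ a \emph{guide} if $\eps_j=\delta_l^2\omega_j$, and \emph{empty} otherwise. Stop once the sum of $\sqrt{\eps_j}$ over the guides of this stage is at least $2\pi$.
\item The remaining indices of the stage are empty, with $\eps_j=\tau\eps_{j-1}$. Using \eqref{eq:limsup}, choose $J_{l+1}\ge2J_l$ so that there are at least three of them, $\omega_{J_{l+1}}\le4^{-l-1}$, and $\delta_{l+1}^2\omega_{J_{l+1}}\ge\eps_{J_{l+1}-1}$.
\end{enumerate}
Within a stage $\eps_j$ is non-increasing, and it drops by the factor $\tau$ at each empty index. Telescoping gives
\begin{equation}\label{eq:empty}
\sum_{j\text{ empty in stage }l}\sqrt{\eps_j}\le C\sqrt{\eps_{J_l}} .
\end{equation}
Since $\sum\sqrt{\omega_j}=\infty$, this also shows that step (2) terminates. By construction,
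\begin{equation}\label{eq:regular}
\eps_{j+1}\ge\tau\eps_j\quad\text{and}\quad\eps_j\ge2^{-j/4}\qquad\text{for all }j\ge J_1 .
\end{equation}
We now define a potential $P_j$ for each $j\ge J_1$, writing $R=2^j$. If $j$ is empty, $P_j=0$.

\medskip

\noindent\textbf{Guides.} Put $\phi_j=\sqrt{\eps_j}$ and
\[
s_j(y)=\theta(y)-\phi_j\frac{|y|-R}{R},\qquad T_j=\bigcup_{i\ge0}\big[(i+\tfrac14)\eps_j,\,(i+\tfrac34)\eps_j\big].
\]
The \emph{walls} of the guide form the set
\[
\mathcal W_j=\big\{y:\ R+3\sqrt R\le|y|\le2R-3\sqrt R,\ \ s_j(y)\in T_j\big\}.
\]
Mollifying an indicator function at unit scale, we get a smooth $P_j$ with values in $[-\omega_j,0]$ which equals $-\omega_j$ within distance $\sqrt R$ of $\mathcal W_j$ and vanishes at distance at least $2\sqrt R$ from it.

\medskip

\noindent\textbf{Filters.} Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,t_0]$ and $\chi=1$ on $[t_0+1,\infty)$. The operator $-\Delta+\chi(|x|)$ on $\rr^{k-1}$ has essential spectrum $[1,\infty)$. We take $t_0$ so large that the bottom of its spectrum is an eigenvalue $\sigma_0\in(0,1)$. This eigenvalue is simple, so the second min-max value $\sigma_1$ lies in $(\sigma_0,1]$. For large $\Lambda$, consider
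\[
H=-\Delta_\Sigma+\Lambda^2\chi(\Lambda\theta)\quad\text{on }L^2(\Sigma).
\]
Let $D_i\subset\Sigma$ be the cap of radius $\Lambda^{-1/2}$ about $e_i$. The lowest Dirichlet eigenvalue $E$ of $H$ on $D_i$ does not depend on $i$.

\begin{lemma}\label{lem:gap}
As $\Lambda\to\infty$, we have $E=(\sigma_0+o(1))\Lambda^2$, and the $(d+1)$-st eigenvalue of $H$, counted with multiplicity, is at least $(\sigma_1-o(1))\Lambda^2$.
\end{lemma}

\begin{proof}
In normal coordinates dilated by $\Lambda$, the cap $D_i$ is a ball of radius $\Lambda^{1/2}$ whose metric is Euclidean up to a factor $1+o(1)$. By the min-max principle, the first Dirichlet eigenvalue of $H$ on $D_i$ is $(\sigma_0+o(1))\Lambda^2$ and the second is at least $(\sigma_1-o(1))\Lambda^2$.

Take smooth $\eta_0,\dots,\eta_d$ with $\sum\eta_i^2=1$ and $|\nabla\eta_i|^2\le C\Lambda$, where $\eta_i$ is supported in $D_i$ for $i\ge1$ and $\eta_0$ in $\{\theta\ge\frac12\Lambda^{-1/2}\}$. The IMS formula \cite[Theorem 3.2]{CFKS87} reads
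\[
\langle f,Hf\rangle=\sum_i\langle\eta_if,H\eta_if\rangle-\sum_i\big\||\nabla\eta_i|f\big\|^2 .
\]
On the support of $\eta_0$ the potential equals $\Lambda^2$. Hence $\langle f,Hf\rangle\ge(\sigma_1-o(1))\Lambda^2\|f\|^2$ whenever $\eta_if$ is orthogonal to the ground state of $D_i$ for $i=1,\dots,d$. These are $d$ linear conditions.
\end{proof}

For a filter $j$ we take $\Lambda=\sqrt{\omega_j}\,R$, which is at least $R^{7/8}$ by \eqref{eq:regular}. With $c_k=(k-1)(k-3)/4$, let $P_j$ be the function
\begin{equation}\label{eq:filter}
-\omega_j-\frac{\Lambda^2\chi(\Lambda\theta(y))-E-c_k}{|y|^2},
\end{equation}
multiplied by a unit-scale cutoff in $|y|$ that equals $1$ on $[R,2R]$ and $0$ outside $[R-1,2R+1]$. If $J_1$ is large, Lemma \ref{lem:gap} gives $0\le E+c_k\le\omega_j(R-1)^2$, and so $-3\omega_j\le P_j\le0$.

\medskip

Finally, let $P=\sum_jP_j$. The supports are disjoint and $-\omega(|y|)\le P(y)\le0$. Each derivative of $P_j$ is $O(\omega_j)$; for filters this holds because $\chi(\Lambda\theta)$ varies on the length scale $R/\Lambda\ge1$. Thus $P$ has the required size and regularity.

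\begin{remark}\label{rmk:core}
The arguments below remain valid if we add to $P$ a non-positive Lipschitz function supported in $B_{2^{J_1-1}}$.
\end{remark}

\subsection{Focusing}

In this subsection and the next, $\LL=\Delta+P$ and $\zeta=m^2>0$ is fixed. The indices $j$ and $l$ are large, depending on $\zeta$. Let $\eps_j^*=\omega_j$ if $j$ is a filter, and $\eps_j^*=\eps_j$ otherwise. In the next three lemmas, $R=2^j$ and $\psi$ is a positive solution in $B_{4R}$.

\begin{lemma}\label{lem:step}
We have $M(2R)\le M(R)+mR+C\eps_j^*R$.
\end{lemma}

\begin{proof}
Let $z$ be a maximum point of $\psi$ on $\partial B_{2R}$. If $j$ is empty or a filter, join $z$ to $\partial B_R$ radially.

If $j$ is a guide, choose $i$ with $\theta(z)=\theta_i(z)$. We work in the planar sector over a shortest arc from $z/|z|$ to $e_i$. There $\theta=\theta_i$, and $(r,\theta)$ are polar coordinates. If $\theta(z)\le\phi_j$, use the curve $\theta=\theta(z)(r-R)/R$, $R\le r\le2R$, on which $s_j\le0$. Otherwise, move $z$ towards $2Re_i$ by an angle less than $\eps_j$, so that $s_j(z)$ becomes a non-negative integer multiple of $\eps_j$. By \eqref{eq:crude} this changes $\log\psi(z)$ by at most $C\eps_jR$. Then use the level curve of $s_j$ from $z$ to $\partial B_R$. In both cases the length is at most $R(1+4\phi_j^2)^{1/2}\le R+2\eps_jR$. Since $s_j$ is $\frac3R$-Lipschitz on $A_j$, the distance from the curve to $\mathcal W_j$ is at least $\eps_jR/12>3\sqrt R$.

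On the parts of the curve within distance $2\sqrt R$ of $\partial A_j$, use \eqref{eq:crude}. On the rest, use Lemma \ref{lem:Harnack} with $w=\sqrt R$, $\epsilon=0$, and $\mu^2=\zeta$, or $\mu^2=\zeta+3\omega_j$ for a filter. The additional errors are $O(R^{3/4})=O(\eps_jR)$.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $F$ be Lipschitz on $\rr^k$, with
\begin{equation}\label{eq:eikonal}
|\nabla F(y)|^2\le\zeta-\max_{|x-y|\le\sqrt R}P(x)\quad\text{for almost every }y .
\end{equation}
If $\log\psi\le F$ on $\partial B_{2R}$, then $\log\psi\le F+C\sqrt R$ in $B_{2R}$.
\end{lemma}

\begin{proof}
After rescaling $\psi$ we may assume $F(0)=0$. Let $\tilde F$ be the mollification of $F$ at scale $\sqrt R$. Then $|\tilde F-F|\le C\sqrt R$, $|\nabla\tilde F|^2\le\zeta-P$ and $|\Delta\tilde F|\le C/\sqrt R$. For $t=1-C'/\sqrt R$ with $C'$ large,
\[
t^2|\nabla\tilde F|^2+t\Delta\tilde F\le\zeta-P-(1-t)\zeta+C/\sqrt R\le\zeta-P .
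\]
So $e^{t\tilde F}$ is a supersolution. As $|t\tilde F-F|\le C\sqrt R$ on $\overline{B_{2R}}$, the maximum principle gives the claim.
\end{proof}

\begin{definition}
Let $\vartheta$ be one of the functions $\theta,\theta_1,\dots,\theta_d$, and let $\alpha\ge0$, $\kappa>0$. We say that $\psi$ is \emph{$(\alpha,\kappa)$-focused at radius $r$} (with respect to $\vartheta$) if
\[
\log\psi(y)\le M(r)-\kappa r\quad\text{whenever }|y|=r\text{ and }\vartheta(y)>\alpha .
\]
\end{definition}

The property persists if $\alpha$ is increased or $\kappa$ is decreased, and it is vacuous for $\alpha=\pi$. The next lemma shows that, going inwards, every annulus preserves it up to a small loss in the angle, while a guide improves the angle.

\begin{lemma}\label{lem:focus}
There is a constant $A\ge1$ such that the following holds for all large $j$. Let $\psi$ be $(\alpha,\kappa)$-focused at radius $2R$.
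\begin{enumerate}[(a)]
\item If $A\eps_j^*\le\kappa\le1/A$, then $\psi$ is $\big(\alpha+4\sqrt{\kappa/m},\,\frac32\kappa\big)$-focused at radius $R$.
\item Let $j$ be a guide and $\kappa=A\eps_j$. Suppose that $\vartheta=\theta$ or that $\alpha+2\phi_j\le\theta_*$. Then $\psi$ is $\big(\max(\alpha-\frac12\phi_j,\frac12\phi_j),\,\frac32\kappa\big)$-focused at radius $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases we use a barrier of the form
\[
F(y)=\begin{cases}\rho(|y|)-G\big(\vartheta(y)-\phi\,(|y|-R)/R\big),&|y|\ge R,\\[2pt]-\dfrac{|y|}{R}\,G(\vartheta(y)),&|y|\le R,\end{cases}
\]
where $\rho$ and $G$ are piecewise linear, $\rho(R)=0$, $0\le\rho'\le m$, $0\le G\le2\kappa R$ and $0\le G'\le gR$. Almost everywhere,
\begin{equation}\label{eq:gradF}
|\nabla F|\le2\kappa+g\quad\text{in }B_R,\qquad|\nabla F|^2\le(\rho'+g\phi)^2+g^2\quad\text{outside }B_R .
\end{equation}
Outside $B_R$ we have $|\nabla F|=\rho'\le m$ wherever the term containing $G$ is locally constant. We will arrange that
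\begin{enumerate}[(I)]
\item $F$ satisfies \eqref{eq:eikonal};
\item $\rho(2R)\ge mR-\frac14\kappa R$;
\item $G(t)=0$ for $t\le\alpha-\phi$.
\end{enumerate}
By (III) and the hypothesis, $\log\psi\le M(2R)-\rho(2R)+F$ on $\partial B_{2R}$. Lemmas \ref{lem:barrier} and \ref{lem:step} then give, on $\partial B_R$,
\[
\log\psi\le M(R)+C\eps_j^*R+\tfrac14\kappa R-G(\vartheta).
\]
Here $C$ does not depend on $A$, and we take $A\ge4C$. It follows that $\log\psi\le M(R)-\frac32\kappa R$ wherever $G(\vartheta)=2\kappa R$.

\medskip

\noindent\textit{(a).} Take $\phi=0$, $g=\frac12\sqrt{m\kappa}$, $\rho'=\sqrt{m^2-g^2}$ and $G(t)=\min\big(2\kappa R,\,gR(t-\alpha)_+\big)$. For $A$ large we have $2\kappa+g\le m$, so $|\nabla F|\le m$ by \eqref{eq:gradF}. This gives (I) because $P\le0$. Property (II) follows from $\rho'\ge m-g^2/m$, and (III) is clear. Finally, $G(t)=2\kappa R$ for $t\ge\alpha+4\sqrt{\kappa/m}$. The constant $A$ is now fixed.

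\medskip

\noindent\textit{(b).} Take $\phi=\phi_j$, $g=10A\phi$, $t_1=(\alpha-\phi)_+$ and
\[
G(t)=\min\big(2\kappa R,\ gR\,|T_j\cap[t_1,t]|\big),
\]
with $G(t)=0$ for $t\le t_1$. Let $\rho'=m$ on $[R+3\sqrt R,2R-3\sqrt R]$ and $\rho'=0$ elsewhere. Then (III) holds, and so does (II) for large $j$. For $\phi\le\frac1{10}$ we have
\[
|T_j\cap[t_1,t_1+\tfrac12\phi]|\ge\tfrac14\phi-\tfrac12\eps_j\ge\tfrac15\phi .
\]
Hence $G(t)=2\kappa R$ for $t\ge t_1+\frac12\phi=\max(\alpha-\frac12\phi,\frac12\phi)$.

It remains to check (I). Since $\kappa$ and $g$ tend to zero as $j\to\infty$, \eqref{eq:gradF} gives $|\nabla F|\le m$ except at points where $\rho'=m$ and the argument of $G$ lies in $T_j\cap[t_1,t_1+\frac12\phi]$. At such a point $\vartheta\le\alpha+2\phi$, so $\vartheta=\theta$ there, and the point belongs to $\mathcal W_j$. The right-hand side of \eqref{eq:eikonal} is then $\zeta+\omega_j$. On the other hand, if $j$ is in stage $l$ and $l$ is large,
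\[
|\nabla F|^2\le(m+10A\eps_j)^2+100A^2\eps_j\le\zeta+C\delta_l^2\omega_j\le\zeta+\omega_j .\qedhere
\]
\end{proof}

\subsection{Counting the solutions}

Let $J=J_l$ be a filter, and write $R=2^J$ and $\delta=\delta_l$. For a solution $v$ on $\rr^k$, of any sign, define $V(r)\in L^2(\Sigma)$ by $V(r)(\xi)=r^{(k-1)/2}v(r\xi)$. Then
\begin{equation}\label{eq:polar}
V''=\Big(\zeta-P+\frac{c_k-\Delta_\Sigma}{r^2}\Big)V .
\end{equation}
By \eqref{eq:filter}, the variables separate on the filter:
\begin{equation}\label{eq:separated}
V''=\mu_0^2V+r^{-2}(H-E)V,\qquad R\le r\le2R,\qquad\mu_0:=\sqrt{\zeta+\omega_J}.
\end{equation}
We first show that positive solutions cross the filter essentially at the rate $\mu_0$ of its lowest modes.

\begin{lemma}\label{lem:slow}
For large $l$, every $\psi\in C_{\LL-\zeta}$ satisfies $M(2R)\le(m+\mu_0)R+C\delta\,\omega_JR$.
\end{lemma}

\begin{proof}
\textit{Step 1: growth up to the filter.} By \eqref{eq:crude}, $M(2^{J_{l-1}+1})\le C2^{J_{l-1}}\le C\sqrt R$. By \eqref{eq:regular}, $\sum_{j<J}\eps_j2^j\le C\eps_JR$. Summing Lemma \ref{lem:step} over $J_{l-1}<j<J$ gives
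\begin{equation}\label{eq:before}
M(R)\le mR+C\delta^2\omega_JR .
\end{equation}

\textit{Step 2: growth along the axes.} Let $Y\ge0$ be the Dirichlet ground state of $H$ on $D_i$, with $\int Y=1$. Its outer normal derivative is non-positive, so Green's formula gives
\begin{equation}\label{eq:Green}
\int_{D_i}Y\,(H-E)h\le0\quad\text{for all non-negative }h\in C^2(\Sigma).
\end{equation}
With $h=1$, this shows that $Y$ has mass at least $1-E/\Lambda^2\ge c$ on $\{\Lambda\theta_i\le t_0+1\}$. Take $v=\psi$ and put $f(r)=\int_{D_i}YV(r)>0$. Since $R/\Lambda\le R^{1/8}$, \eqref{eq:crude} yields
\[
f(r)\ge\psi(re_i)\,e^{-CR^{1/8}}\quad(R\le r\le2R),\qquad f(R+1)\le CR^{(k-1)/2}e^{M(R)} .
\]
By \eqref{eq:separated} and \eqref{eq:Green}, $f''\le\mu_0^2f$. For $r\ge R+1$, the maximum principle on $[R,r]$ gives $f(R+1)\ge f(r)\sinh\mu_0/\sinh(\mu_0(r-R))$. Therefore
\begin{equation}\label{eq:axis}
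\log\psi(re_i)\le M(R)+\mu_0(r-R)+CR^{1/8},\qquad R+1\le r\le2R .
\end{equation}

\textit{Step 3: location of the maximum.} Take $\vartheta=\theta$. Start with $\alpha=\pi$ at radius $2^{J_{l+1}}$, and apply Lemma \ref{lem:focus} with $\kappa=A\eps_j$ for $j=J_{l+1}-1,\dots,J+1$. Use (b) at guides and (a) at empty indices. The steps fit together because $\frac32\eps_j\ge\eps_{j-1}$. At radius $2R$ the angle is at most
\[
\max\Big(\pi-\frac12\sum_{\text{guides}}\phi_j,\ \frac12\sqrt{\eps_J}\Big)+C\sum_{\text{empty}}\sqrt{\eps_j}\ \le\ C\delta\sqrt{\omega_J},
\]
by the stopping rule and \eqref{eq:empty}. So a maximum point $z$ of $\psi$ on $\partial B_{2R}$ has $\theta_i(z)\le C\delta\sqrt{\omega_J}$ for some $i$.

\textit{Step 4: conclusion.} Let $x=(2-\delta)Re_i$. Then $|z-x|^2\le\delta^2R^2+4R^2\theta_i(z)^2$, so $|z-x|\le\delta R+C\delta\omega_JR$. Apply Lemma \ref{lem:Harnack} to the segment from $x$ to $z$, with $w=\sqrt R$, $\epsilon=0$ and $\mu=\sqrt{\zeta+3\omega_J}\le\mu_0+C\omega_J$. This gives
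\[
M(2R)\le\log\psi(x)+\mu_0\delta R+C\delta\omega_JR+CR^{3/4}.
\]
We conclude by \eqref{eq:axis}, \eqref{eq:before} and $R^{3/4}\le\eps_JR=\delta^2\omega_JR$.
\end{proof}

\begin{proposition}\label{prop:atmost}
For every $\zeta>0$ we have $N(\zeta)\le d$.
\end{proposition}

\begin{proof}
Suppose that $\psi_0,\dots,\psi_d\in C_{\LL-\zeta}$ are linearly independent. Constants in this proof may depend on these functions. By the maximum principle they are independent on some sphere $\partial B_{r_1}$. Consider $v=\sum a_i\psi_i$ with $\sum a_i^2=1$, and put $f(r)=\|V(r)\|$. Then $f(r_1)\ge c$ uniformly in the coefficients, and
\[
(f^2)'=\frac{k-1}{r}f^2+2\int_{B_r}\big(|\nabla v|^2+(\zeta-P)v^2\big)\ge0 .
\]
We use two elementary facts. First, a Hilbert space valued function satisfies $\|X\|\,\|X\|''\ge\langle X,X''\rangle$ where $X\ne0$. Second, if $g(r_2)>0$, $g'(r_2)\ge0$, and $g''\ge\mu^2g$ wherever $g>0$, then $g(r)\ge g(r_2)\cosh(\mu(r-r_2))$ for $r\ge r_2$.

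Since $c_k\ge-\frac14$ and $P\le0$, \eqref{eq:polar} gives $f''\ge(\zeta-1/R)f$ for $r\ge\sqrt R$. Hence
\begin{equation}\label{eq:lowergrowth}
\log f(R)\ge mR-C\sqrt R .
\end{equation}

Let $Q$ be the orthogonal projection onto the complement of the first $d$ eigenfunctions of $H$. We have $d+1$ coefficients, so we can choose them, depending on $l$, such that $QV(R)=V(R)$. Then $g=\|QV\|$ satisfies $g(R)=f(R)$ and $g'(R)=f'(R)\ge0$. By \eqref{eq:separated} and Lemma \ref{lem:gap}, $g''\ge(\mu_0^2+c\,\omega_J)g$ on $[R,2R]$ wherever $g>0$. Together with \eqref{eq:lowergrowth}, this yields
\[
\log f(2R)\ge\log g(2R)\ge(m+\mu_0)R+c\,\omega_JR-C\sqrt R .
\]
Lemma \ref{lem:slow}, applied to each $\psi_i$, gives
\[
\log f(2R)\le(m+\mu_0)R+C\delta_l\,\omega_JR+C\log R .
\]
Since $\omega_JR\ge R^{3/4}$ and $\delta_l\to0$, the two bounds are incompatible for large $l$.
\end{proof}

\begin{proposition}\label{prop:atleast}
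For every $\zeta>0$ we have $N(\zeta)\ge d$.
\end{proposition}

\begin{proof}
For $j$ in stage $l$, put
\[
\kappa_j=A\max\big(\eps_j,\ \tau^{j-J_l}\omega_{J_l}\big).
\]
Then $A\eps_j^*\le\kappa_j\le A4^{-l}$. Also $\frac32\kappa_j\ge\kappa_{j-1}$. Within a stage this follows from \eqref{eq:regular}, and for $j=J_{l+1}$ we have $\kappa_{j-1}\le A\delta_l^{-2}\eps_{j-1}\le A\omega_j=\kappa_j$.

Fix $i$ and take $\vartheta=\theta_i$. For large $L$ let $j_*=J_L-3$ and $r=2^{j_*}$, so that $P=0$ for $r\le|y|\le4r$. Let $\psi$ be the solution in $B_{4r}$ with boundary values $\exp(m\,e_i\cdot y)$. By the maximum principle,
\[
\exp(m\,e_i\cdot y)-\exp(mr)\le\psi(y)\le\exp(m\,e_i\cdot y),\qquad r\le|y|\le4r .
\]
Hence $M(2r)\ge2mr-1$, and $\psi$ is $(C\sqrt{\kappa_{j_*}},\kappa_{j_*})$-focused at radius $2r$.

Now apply Lemma \ref{lem:focus} with $\kappa=\kappa_j$ for $j=j_*,j_*-1,\dots$. Use (b) if $j$ is a guide with $\kappa_j=A\eps_j$, and (a) otherwise. By \eqref{eq:empty}, the steps of type (a) in stage $l$ increase the angle by at most $C\sqrt{\omega_{J_l}}\le C2^{-l}$ in total. A step of type (b) replaces $\alpha$ by at most $\max(\alpha,2^{-l})$. So the angle is at most $C2^{-l}$ throughout stage $l$. In particular, the hypotheses of the lemma hold down to some stage $l_0$ which does not depend on $L$.

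Normalize $\psi(0)=1$ and let $L\to\infty$ along a subsequence. We obtain $\psi_i\in C_{\LL-\zeta}$ that is $(C2^{-l},\omega_{J_l})$-focused with respect to $\theta_i$ at radius $2^{J_l}$, for every $l\ge l_0$.

Suppose that $\sum a_i\psi_i=0$ with not all $a_i$ zero. On the sphere of radius $R=2^{J_l}$, choose $i$ and $z$ maximizing $|a_i|\psi_i(z)$. Then $\theta_i(z)\le C2^{-l}$. For large $l$ it follows that $\theta_{i'}(z)>C2^{-l}$ for all $i'\ne i$. Evaluating the relation at $z$ gives $1\le(d-1)\exp(-\omega_{J_l}R)$, which is false for large $l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:div}]
Propositions \ref{prop:atmost} and \ref{prop:atleast} give $N(\zeta)=d$ for $\zeta>0$. In particular $\zeta_c\le0$. Since $P\to0$, we also have $\zeta_c\ge0$.

For $\zeta=0$ we use the classical argument for the Picard principle (compare \cite{HN12}). There are arbitrarily large $r$ such that all solutions are harmonic on $r<|y|<4r$. Since $k\ge2$, Harnack's inequality gives $\max\psi\le C\min\psi$ on $\partial B_{2r}$ for $\psi\in C_\LL$, with $C$ independent of $r$. For $\psi_1,\psi_2\in C_\LL$, the ratio $\psi_1/\psi_2$ obeys the maximum and minimum principles and equals $1$ at the origin. Hence $\psi_1\ge C^{-2}\psi_2$ on $\rr^k$. Any two extreme points therefore coincide, and $N(0)=1$.
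\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Corollary \ref{cor:FPP} and Propositions \ref{prop:generic} and \ref{prop:radial}}\label{sec:cons}
%%%%%%%%%%%%%%%%%%%%%%

\subsection{Forward performance processes}

\begin{proof}[Proof of Corollary \ref{cor:FPP}]
\textit{(i).} Fix $\zeta>\zeta_c$. Since $N(\zeta)=\infty$, some non-zero $v\in\operatorname{span}C_{\LL-\zeta}$ vanishes on $Z$ together with its gradient. Write $v=\psi_+-\psi_-$ with positive eigenfunctions $\psi_\pm$. The functions $u_\pm(t,y)=e^{-\zeta t}\psi_\pm(y)$ are distinct positive solutions of $\partial_tu+\LL u=0$. They agree, together with their gradients, on $\rr\times Z$.

\medskip

\noindent\textit{(ii).} Let $P$ be given by Theorem \ref{thm:div} for $d=1$ and the rate $c\,\omega$. Take $n=k+1$ stocks, Brownian motions $W$ and $B$ of dimensions $k+1$ and $k$, and
\[
\sigma=I_{k+1},\quad\alpha=0,\quad\kappa=\sqrt2\,I_k,\quad\rho=\sqrt p\begin{pmatrix}I_k\\0\end{pmatrix},\quad
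\mu=\lambda=\Big(0,\dots,0,\sqrt{\lambda_0^2+2qP/\Gamma}\Big)^T .
\]
For small $c$, the function $\lambda$ is smooth and $\big||\lambda(y)|-\lambda_0\big|\le\omega(|y|)$. The model is EVE and $\rho^T\lambda=0$, so its operator is $\Delta+P+\Gamma\lambda_0^2/(2q)$. Hence $C_{\LL-\zeta}=\{\psi_\zeta\}$ for every $\zeta\ge\zeta_c$. By compactness and uniqueness, $\psi_\zeta$ is continuous in $\zeta$.

By \eqref{eq:Widder}, $u(\cdot,y_0)$ is the Laplace transform of $\psi_\zeta(y_0)\,\nu(\mathrm{d}\zeta)$. Its values on an interval determine this measure, hence $\nu$, and hence $u$.
\end{proof}

\subsection{Generic potentials}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
If $\mathcal I(\omega)<\infty$, the set is empty by Theorem \ref{thm:conv}. Let $\mathcal I(\omega)=\infty$. For $P\in\mathcal P_\omega$ and $\zeta\ge0$, the set $C_{\Delta+P-\zeta}$ is non-empty because $P\le0$. For an integer $L\ge1$, let $\mathcal F_L$ consist of those $P$ for which there are $\zeta\in[0,L]$ and $\psi,\psi'\in C_{\Delta+P-\zeta}$ with $\max_{|y|\le L}|\psi-\psi'|\ge1/L$. The Harnack and Schauder estimates are uniform over $\mathcal P_\omega\times[0,L]$, so $\mathcal F_L$ is closed. Our set is the complement of $\bigcup_L\mathcal F_L$, hence a $G_\delta$.

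For density, let $P_0\in\mathcal P_\omega$. The compactly supported functions $\max(P_0,-(L-|y|)_+)$ belong to $\mathcal P_\omega$ and converge to $P_0$ as $L\to\infty$. Add to such a function the potential of Section \ref{sec:construction} with $d=1$ and $J_1$ large. The sum lies in $\mathcal P_\omega$, and by Remark \ref{rmk:core} it has $N(\zeta)=1$ for all $\zeta\ge0$.
\end{proof}

\subsection{Radial potentials}

The proof uses separation of variables, as in \cite{Nak74} and \cite{Mur86}. The additional observation is the uniform bound \eqref{eq:diagonal}.

\begin{proof}[Proof of Proposition \ref{prop:radial}]
By the Allegretto-Piepenbrink theorem \cite[Theorem 2.3]{Pch07}, $\zeta_c$ is the top of the $L^2$-spectrum of $\Delta+P$. Let $\zeta>\zeta_c$, and let $P$ be radial for $r\ge r_0>0$. Testing with radial functions shows that the Dirichlet operator
\[
T=-\frac{\mathrm{d}^2}{\mathrm{d}r^2}+\zeta-P(r)+\frac{c_k}{r^2}\quad\text{on }(r_0,\infty)
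\]
is bounded below by $\zeta-\zeta_c>0$. Hence the solution of the differential equation $Tf=0$ with $f(r_0)=0$, $f'(r_0)=1$ is positive on $(r_0,\infty)$ and not square integrable. Since the potential of $T$ is bounded, its quadratic form dominates $c\|g\|_{H^1}^2$, and so it dominates $c\|g\|_\infty^2$. The diagonal of the Dirichlet Green's function of $T$ on $(r_0,r)$ therefore satisfies
\begin{equation}\label{eq:diagonal}
f(s)^2\int_s^rf(t)^{-2}\dd t=\sup_{0\ne g\in H^1_0(r_0,r)}\frac{g(s)^2}{\langle g,Tg\rangle}\le C,\qquad r_0<s<r .
\end{equation}

Let $Y$ be a real spherical harmonic with $-\Delta_\Sigma Y=\ell Y$, $\ell>0$. Write the solution of $(T+\ell r^{-2})g=0$ with the initial data of $f$ as $g=wf$. Then $(f^2w')'=\ell r^{-2}f^2w$, that is,
\[
w(r)=1+\ell\int_{r_0}^r\frac{w(s)}{s^2}\,f(s)^2\int_s^rf(t)^{-2}\dd t\dd s .
\]
By \eqref{eq:diagonal} and Gronwall's inequality, $1\le w\le\exp(C\ell/r_0)$. So, for a small $c_Y>0$, the function
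\[
v_Y=r^{-(k-1)/2}f(r)\big(1+c_Yw(r)Y\big)
\]
is a positive solution on $\{r>r_0\}$ which vanishes on $\partial B_{r_0}$. Extend it by zero. Then $\varsigma=(\Delta+P-\zeta)v_Y$ is a non-negative measure on $\partial B_{r_0}$ with a smooth density, and $(\zeta-\Delta-P)^{-1}\varsigma$ is a non-negative element of $H^1(\rr^k)$. Adding it to $v_Y$ gives a positive solution on $\rr^k$ which agrees with $v_Y$ modulo $L^2(\rr^k)$.

Since $k\ge2$, there is an infinite orthonormal family of such harmonics $Y$. As $wf\notin L^2$, projecting onto these harmonics shows that the functions $v_Y$ are linearly independent modulo $L^2(\rr^k)$. Thus $N(\zeta)=\infty$.
\end{proof}

\end{document}
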